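# Time-consistency of optimization problems: a counterexample, and a short proof for constraints closed under splicing

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of a 2010 report by Osogami and Morimura asserts that optimal policies stay optimal over time whenever the objective is optimality-consistent and the indicator of feasibility is non-decreasing. We show by a two-period example that this assertion is false, so it cannot be proved at its stated strength. We give a proof of a few lines under one added hypothesis: splicing a feasible continuation into a feasible policy preserves feasibility. The proof allows an infinite horizon and does not presuppose that later problems attain their optima. The added hypothesis holds automatically for unconstrained problems and for the constraints that the report offers as applications. On finitely branching scenario trees, it is also necessary if the conclusion is to hold for every optimality-consistent objective.

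## 1 Introduction

A plan drawn up today includes instructions for tomorrow. Will we still want to follow them when tomorrow comes? The classical answer is an exchange argument. If better instructions were available tomorrow, we could have written them into today's plan, so that plan was not optimal.

With constraints, this argument needs two separate facts. Today's plan must remain permissible tomorrow, and the rewritten plan must be permissible today. Theorem 1 of Osogami and Morimura [8] assumes the first fact, but its proof uses both.

Our aim was to simplify that proof without changing the statement. This is impossible, because the statement is false (Section 3). We prove the following instead.

- Under exactly the hypotheses of [8], an optimal policy stays feasible, and it stays best among the continuations that would have been permissible one step earlier. Time-consistency follows when the constraints are *closed under splicing* (Theorem 1).
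- The original statement holds for sample-path constraints and for entropic risk limits imposed at the present and all later times. Over a finite horizon, it also holds for fixed limits on risk measures whose values lie between the worst and best outcomes (Corollary 1 and Proposition 1).
- On a finitely branching scenario tree, no weaker addition to the constraint hypothesis works for all the objectives that [8] allows (Theorem 2).

The exchange argument is not new (Section 6). Our proof reduces it to one identity and invokes no auxiliary result.

## 2 Background: Dynamic risk measures

Let $(\Omega,\mathcal F,\Pr)$ carry a filtration $(\mathcal F_n)$ with horizon $N\le\infty$ and $\mathcal F_N=\mathcal F$. Time indices are finite integers between $0$ and $N$, inclusive. As in [8], a *dynamic risk measure* (RM) $\rho$ assigns to a random variable $Y$ an $\mathcal F_n$-measurable random variable $\rho_n(Y)$ for each $n$. No other axiom is imposed. The next two notions are Definitions 4 and 5 of [8].

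**Definition 1** *A dynamic RM $\rho$ is optimality-consistent if, for all $Y,Z$ and $n\ge1$,*

$$\Pr(\rho_n(Y)\le\rho_n(Z))=1\ \text{ and }\ \Pr(\rho_n(Y)<\rho_n(Z))>0\quad\Longrightarrow\quad\Pr(\rho_{n-1}(Y)<\rho_{n-1}(Z))>0.$$

**Definition 2** *A dynamic RM $\rho$ is non-decreasing if $\rho_{n-1}(Y)\le\rho_n(Y)$ almost surely (a.s.) for all $Y$ and $n\ge1$.*

Conditional expectation is optimality-consistent. Indeed, the premise of Definition 1 gives $\mathbb E[Z-Y]>0$, so $\mathbb E[Z-Y\mid\mathcal F_{n-1}]$ is positive with positive probability.

Suppose that at each time $n$ a decision maker maximizes an objective $f_n$ of a reward $X$, subject to $g_n(X)\in B_n$. Let $h_n(\cdot)=\mathbb I\{g_n(\cdot)\in B_n\}$ indicate feasibility. The problems are *time-consistent* if a policy that is optimal from a state is optimal from each next state that it reaches with positive probability. Section 4 gives the formal setting.

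**Claim** ([8], Theorem 1) *Optimality-consistency of $f$ and the non-decreasing property of $h$ together imply time-consistency.*

## 3 Time-inconsistent problems that satisfy both hypotheses

In both examples, $N=2$, there is no choice on Day 0, and the objective is the conditional expectation of $X$. Thus $f$ is optimality-consistent.

**Example 1 (a fixed limit on the spread).** A fair coin leads to state $a$ or state $b$ on Day 1. At $b$, the reward is $0$. At $a$, we choose between "low," with reward $0$, and "high," with reward $2$.

The *spread* is the largest reward that is still possible minus the smallest. On every day, the constraint is that the spread be at most $1$. For any random variable, new information can only shrink the set of possible values. Hence $h$ is non-decreasing.

| Policy | Mean on Day 0 | Spread on Day 0 | Mean at $a$ | Spread at $a$ |
|---|---|---|---|---|
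| low | 0 | 0 | 0 | 0 |
| high | 1 | 2 | 2 | 0 |

On Day 0, "low" is the only feasible policy, so it is optimal. With probability $1/2$ we reach $a$, where "high" is feasible and strictly better. **The Claim is therefore false.**

**Example 2 (a loosening limit on the worst case).** There is a single state on Day 1. There we choose between "safe," with reward $0$, and "gamble," with reward $-1$ or $3$, each with probability $1/2$.

On Day $n$, the smallest possible reward must be at least $b_n$, where $b_0=0$ and $b_1=b_2=-1$. The smallest possible value of a random variable never falls as information arrives, and $b_n$ never rises. Hence $h$ is non-decreasing. Yet "safe" is the unique optimum on Day 0, and "gamble" is the unique optimum on Day 1.

The proof in [8] modifies a policy from time $n$ onward and notes that the result is feasible at time $n$. It then infers feasibility at time $n-1$ from the non-decreasing property. That step is invalid: $h_{n-1}\le h_n$ and $h_n=1$ do not imply $h_{n-1}=1$.

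## 4 Time-consistency of an optimization problem

We use the model of [8], with shorter notation.

### 4.1 Process of optimization problems

A state records the time and the history of earlier states and actions. The states therefore form a tree, and distinct states at the same time have no common descendant. A policy assigns an action to each state. The action at $s$ determines the distribution $p^\pi(\cdot\mid s)$ of the next state. We call $t$ a *successor of $s$ under $\pi$* if $p^\pi(t\mid s)>0$.

Let $X^\pi(s)$ be the reward conditional on being at $s$ and following $\pi$ from there. It depends on $\pi$ only through the actions at $s$ and its descendants. For a state $s$ at time $m$, define the numbers

$$F_s(\pi)=f_m(X^\pi(s)),\qquad H_s(\pi)=h_m(X^\pi(s)).$$

A policy is *feasible from $s$* if $H_s(\pi)=1$. It is *optimal from $s$* if it is feasible from $s$ and maximizes $F_s$ among such policies. The family of these problems is the *process of optimization problems* (POP).

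Definitions 1 and 2 apply to policies as they do in [8]. Let $s$ be a state at time $n-1$, let $T$ be the random next state, and put $Y=X^\pi(s)$. Then

$$f_{n-1}(Y)=F_s(\pi),\quad f_n(Y)=F_T(\pi),\qquad h_{n-1}(Y)=H_s(\pi),\quad h_n(Y)=H_T(\pi).\tag{1}$$

Policies that take the same action at $s$ share the same $T$.

### 4.2 Time-consistent process of optimization problems

**Definition 3** ([8], Definition 3) *A POP is time-consistent if, for every state $s$, every policy $\pi$ that is optimal from $s$ is optimal from each successor of $s$ under $\pi$.*

## 5 Conditions for time-consistency

### 5.1 Definitions about constraints

For policies $\pi,\sigma$ and a state $t$, the *splice* $\pi[t,\sigma]$ is the policy that follows $\sigma$ at $t$ and its descendants and follows $\pi$ elsewhere.

**Definition 4** *The constraints are closed under splicing if $\pi[t,\sigma]$ is feasible from $s$ whenever $\pi$ is feasible from $s$, $t$ is a successor of $s$ under $\pi$, and $\sigma$ is feasible from $t$.*

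Example 1 violates this condition with $\pi=$ "low," $t=a$, and $\sigma=$ "high."

To verify Definition 4 in applications, we will use a familiar property (see [1, Section 4.3]): what is certain to be acceptable tomorrow is acceptable today.

**Definition 5** *The indicator $h$ is weakly acceptance-consistent if, for all $Y$ and $n\ge1$, we have $h_{n-1}(Y)=1$ a.s. on the event $\{\Pr(h_n(Y)=1\mid\mathcal F_{n-1})=1\}$.*

### 5.2 Sufficient condition

**Theorem 1** *Let $f$ be optimality-consistent and $h$ non-decreasing. Let $\pi$ be optimal from $s$, and let $t$ be a successor of $s$ under $\pi$. Then $\pi$ is feasible from $t$, and $F_t(\sigma)\le F_t(\pi)$ for every $\sigma$ such that $\pi[t,\sigma]$ is feasible from $s$.*

*In particular, if the constraints are also closed under splicing, then the POP is time-consistent.*

**Proof:** Since $\Pr(T=t)>0$, Definition 2 and (1) give $H_t(\pi)\ge H_s(\pi)=1$.

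Let $\pi'=\pi[t,\sigma]$ be feasible from $s$. It acts as $\sigma$ from $t$ onward and as $\pi$ everywhere else, so

$$F_T(\pi')-F_T(\pi)=\bigl(F_t(\sigma)-F_t(\pi)\bigr)\,\mathbb I\{T=t\}.$$

If $F_t(\sigma)>F_t(\pi)$, then Definition 1 and (1) give $F_s(\pi')>F_s(\pi)$, contradicting the optimality of $\pi$. Under closure under splicing, this comparison covers every $\sigma$ that is feasible from $t$. ∎

The argument in [8] passes to the contrapositive, treats infeasible and suboptimal policies separately, and selects an optimal policy at the later state. Such a policy need not exist when there are infinitely many policies. Comparing $\pi$ directly with an arbitrary $\sigma$ removes all three steps.

### 5.3 Conditions that do not depend on the environment

Corollary 2 of [8] extends the Claim to all rewards $X$ and transition probabilities $p$, so Section 3 refutes it as well. The following replacement has hypotheses on $f$ and $h$ alone.

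**Corollary 1** *If $f$ is optimality-consistent, and $h$ is non-decreasing and weakly acceptance-consistent, then the POP is time-consistent for every $X$ and $p$.*

**Proof:** Take $s,t,\pi,\sigma$ as in Definition 4, and put $\pi'=\pi[t,\sigma]$. On $\{T=t\}$ we have $H_T(\pi')=H_t(\sigma)=1$. On $\{T\ne t\}$ we have $H_T(\pi')=H_T(\pi)\ge H_s(\pi)=1$ a.s. Definition 5 gives $H_s(\pi')=1$. Thus the constraints are closed under splicing, and Theorem 1 applies. ∎

We next identify constraints for which the Claim is correct as it stands. For $\gamma\ne0$ and integrable $e^{\gamma Y}$, the entropic risk measure is

$$\mathrm{ERM}_\gamma[Y\mid\mathcal F_n]=\gamma^{-1}\ln\mathbb E[e^{\gamma Y}\mid\mathcal F_n].$$

Call a dynamic RM $\rho$ *internal* if, for all $Y$, all $n$, and every closed interval $I$ (possibly unbounded), we have $\rho_n(Y)\in I$ a.s. on $\{\Pr(Y\in I\mid\mathcal F_n)=1\}$. Expectation, ERM, conditional tail expectation, and the worst and best possible outcomes are all internal.

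**Proposition 1** *In each of the following cases, $h$ is non-decreasing and weakly acceptance-consistent. Hence every optimality-consistent objective gives a time-consistent POP.*

*(a) The constraint at time $n$ is $\Pr(Y\in C\mid\mathcal F_n)=1$, for a fixed Borel set $C$.*

*(b) The constraint at time $n$ is $\Pr(E_n\mid\mathcal F_n)=1$, where $E_n$ is the event that $\mathrm{ERM}_\gamma[Y\mid\mathcal F_\ell]\le\delta$ for all $\ell\ge n$.*

*(c) The horizon is finite, $h$ is non-decreasing, and the constraint at each $n\le N$ is $g^i_n(Y)\in I_i$ for $i=1,\dots,k$. Here each $g^i$ is internal and each $I_i$ is a fixed closed interval.*

**Proof:** Both properties follow once we show that, a.s.,

$$h_{n-1}(Y)=\mathbb I\{\Pr(h_n(Y)=1\mid\mathcal F_{n-1})=1\}.\tag{2}$$

For any event $E$, the tower property gives, up to null sets,

$$\{\Pr(E\mid\mathcal F_{n-1})=1\}=\bigl\{\Pr\bigl(\Pr(E\mid\mathcal F_n)=1\bigm|\mathcal F_{n-1}\bigr)=1\bigr\}.\tag{3}$$

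(a) Apply (3) to $E=\{Y\in C\}$.

(b) By (3), the right side of (2) is the indicator of $G=\{\Pr(E_n\mid\mathcal F_{n-1})=1\}$. Since $E_{n-1}\subseteq E_n$, we have $h_{n-1}(Y)=0$ off $G$. On $G$,

$$\mathrm{ERM}_\gamma[Y\mid\mathcal F_{n-1}]=\mathrm{ERM}_\gamma\bigl[\mathrm{ERM}_\gamma[Y\mid\mathcal F_n]\bigm|\mathcal F_{n-1}\bigr]\le\delta.$$

Thus $E_{n-1}$ holds a.s. on $G$, and $h_{n-1}(Y)=1$ there.

(c) Put $C=\bigcap_iI_i$. Internality at time $N$, applied to intervals with rational endpoints, gives $g^i_N(Y)=Y$ a.s. Therefore $h_n(Y)\le h_N(Y)=\mathbb I\{Y\in C\}$, so $\Pr(Y\in C\mid\mathcal F_n)=1$ on $\{h_n(Y)=1\}$. Conversely, internality gives $h_n(Y)=1$ on $\{\Pr(Y\in C\mid\mathcal F_n)=1\}$. Hence $h$ has the form (a). ∎

Case (a) includes unconstrained problems and the constraints $\max(X^\pi)\le\delta$ and $\min(X^\pi)\ge\delta$. Case (b) is formulation (10) of [8], with the limit imposed at the current state and at the states that the policy subsequently reaches. These are all the applications given in Section 5.2.2 of [8].

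In case (c), Example 1 shows that internality cannot be dropped, and Example 2 shows that the limits cannot be allowed to vary with time.

### 5.4 Necessary condition

A *finitely branching scenario tree* is the following special case of the model. Each $\mathcal F_n$ is generated by a finite partition of $\Omega$ into cells of positive probability, and neither the cells nor the probability measure depend on the policy. A state consists of the current cell and the past actions. The reward is a function of the outcome and the actions taken.

Thus $X^\pi(s)$ is a random variable on the cell of $s$. Feasibility from $s$ depends on $\pi$ only through this variable, up to a.s. equality. The action sets and the horizon may be infinite.

**Theorem 2** *Fix a finitely branching scenario tree, a reward, and constraints for which $h$ is non-decreasing. The POP is time-consistent for every optimality-consistent $f$ if and only if the constraints are closed under splicing.*

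**Proof:** Sufficiency is Theorem 1. For necessity, let $s,t,\pi,\sigma$ violate Definition 4, with $s$ at time $n-1$. Let the cell $A$ of $s$ split into the time-$n$ cells $A_1,\dots,A_k$, where $A_1$ is the cell of $t$. Put $\pi'=\pi[t,\sigma]$, and let $Z$ equal $X^{\pi'}(s)$ on $A$ and $0$ elsewhere.

For $m\le n$, define $f_m(Y)$ on each time-$m$ cell $C$ to be the number of time-$n$ cells inside $C$ on which $Y=Z$ a.s. For $m>n$, put $f_m=0$.

This $f$ is optimality-consistent. For $1\le m\le n$, the value of $f_{m-1}$ on a cell is the sum of the values of $f_m$ on its subcells. For $m>n$, the premise of Definition 1 never holds.

Any policy with $F_s=k$ has the same reward as $\pi'$ on $A$, so it is infeasible from $s$. The policy $\pi$ is feasible from $s$, and its reward equals $Z$ on $A_2,\dots,A_k$. Hence $F_s(\pi)=k-1$, the policy $\pi$ is optimal from $s$, and $F_t(\pi)=0$. But $\sigma$ is feasible from $t$, and $F_t(\sigma)=1$. So $\pi$ is not optimal from $t$. ∎

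Theorem 2 concerns the whole class of objectives admitted by the Claim. A particular objective may be time-consistent without closure under splicing.

## 6 Related work

The exchange argument goes back to Bellman's principle of optimality [3]. The model, Definitions 1–3, and the use of a splice in this setting are due to Osogami and Morimura [8]. Their work also has a conference version [9] and a later related report [10]. We have not compared the theorem statements in those texts, and our counterexamples address the statement in [8].

The closest correct results that we know concern risk-averse stochastic programs with scenario-wise constraints. There, strict monotonicity of nested risk measures makes every optimal policy time-consistent. See Shapiro, Dentcheva, and Ruszczyński [13, Proposition 6.80], as discussed by Shapiro and Ugurlu [14], and see Pichler, Liu, and Shapiro [11]. Optimality-consistency plays the role of strict monotonicity, and scenario-wise constraints permit splicing automatically.

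The two-stage result in [11] is derived from an interchangeability principle involving measurable selections. Theorem 1 needs no such tool, because Definition 3 concerns one successor of positive probability at a time. It does not replace almost-everywhere results for atomless transitions.

Conditions like Definition 4 are also standard. Cohen and Elliott [5] assume a pasting property of policy sets, and they characterize the value functions that are time-consistent for all compact policy sets. Theorem 2 instead fixes the constraints and varies the objective. Stability under conditioning and concatenation underlies the dynamic programming principles of El Karoui and Tan [6] and Žitković [15]. In that language, the Claim assumes stability under conditioning and omits stability under concatenation.

Definition 5 is the indicator form of weak acceptance consistency; see Artzner et al. [2] and Acciaio and Penner [1]. As [8] notes, the good behavior of sample-path constraints was observed by Haviv [7] and by Ross and Varadarajan [12]. Chow and Pavone [4] obtain time-consistency in another way, by updating the risk threshold over time.

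## 7 Conclusion

An optimality-consistent objective and a non-decreasing feasibility indicator do not ensure time-consistency, because an option that is forbidden today may become both permissible and preferable tomorrow. Once the constraints are also closed under splicing, time-consistency follows from a single comparison between a policy and its splice. The constraints proposed as applications in [8] have this property. On finitely branching scenario trees, it is exactly what must be added for the conclusion to hold for every optimality-consistent objective.
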